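# STAIRS: STaged Argmax In a Robust Sum, and the exact cost of collusion for linear aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well $n$ teachers can privately aggregate their votes when the server only adds their messages and $t$ teachers collude with the recipient of the sum. The messages may be arbitrary randomised encodings. For selecting the best of $K$ candidates, the optimal additive error is $\Theta(t\log K/\log(\epsilon t))$ over a wide range of parameters. For $K=t^\kappa$, with $\kappa>2$ not an even integer, it is $(\lfloor\kappa/2\rfloor+o(1))\,t$. Our protocol attains this error in one round, with public coins, no trusted setup and no computational assumption. We also find the exact exponent of the number of consensual queries that linear aggregation can label, when masks may be dealt in advance. Finally, any constant fraction of colluders makes learning parities exponentially expensive. Earlier lower bounds for selection and parities assumed a dishonest majority, while without collusion summation is known to match a trusted curator.

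## 1 Introduction

**Application scenarios.** Suppose that $n$ hospitals want to choose among $K$ diagnostic models, each hospital approving those that work on its own records. Or suppose that they want to label $Q$ public records, on each of which a large majority agrees. In both cases the useful output is much smaller than the table of vote counts.

A trusted curator exploits this. It selects a model with error $O(\log K/\epsilon)$ [3], and it can label arbitrarily many consensual records [4, 5]. Publishing the noisy table instead gives an error of about $\sqrt K/\epsilon$ and allows only about $(\epsilon n)^2$ labels.

SPEED [1] removes the curator from the PATE framework [2] by distributing the noise and evaluating the argmax under homomorphic encryption. This nonlinear step dominates its cryptographic cost. Its authors ask whether a linear or quadratic operator could retain good privacy guarantees. We answer the question for linear operators, in terms of the parameter central to their analysis: the ratio $\tau$ of teachers who do not collude.

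**Deployment scenario and threat model.** Each *teacher* sends one message, and the *student* learns the sum of the messages. Additive encryption, secure summation and anonymous shuffling all fit this description. The operator is public and involves no secret of the server. Up to $t=(1-\tau)n$ teachers give their inputs and coins to the student, while still following the protocol. The coalition is fixed before the coins are drawn, and privacy must hold for every database.

The difficulty is that the coalition can subtract its own messages, add different ones and decode again, as often as it likes.

**Our contribution.** We prove three results.

1. *Selection.* For every $r$, our protocol STAIRS has error $(r-1)t+\tilde O(K^{1/2r}/\epsilon)$, for constant $r$ and $\tau$. The leading term is optimal, including its constant (Theorems 1–3).
2. *Labelling.* If a fraction $a>1/2$ of the teachers agrees on each query, the largest number of queries that can be labelled is $n^{2r-o(1)}$, where $r=\lceil (a-\frac12)/(1-\tau)\rceil$ and this ratio is not an integer (Theorem 4).
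3. *Learning.* For every fixed $\tau\in(0,1)$, learning a $d$-bit parity takes $2^{\Theta((1-\tau)d)}$ teachers, whereas a curator needs $O(d/\epsilon)$ (Theorem 5).

So a linear operator can beat the noisy table by an arbitrarily large polynomial when the colluding fraction is small. For no fixed positive fraction can it match the encrypted argmax.

**Outline of the paper.** Sections 2 and 3 give related work and background. Section 4 describes STAIRS and Section 5 analyses it. Section 6 treats labelling and learning, and Section 7 concludes. The appendix contains the complete proofs.

## 2 Related work

**Private aggregation.** Distributed noise usually protects a sum that is then released in full [6, 7]. For selection this costs $\tilde O(\sqrt K/\epsilon)$. To our knowledge, no collusion-resistant one-round summation protocol improved on this exponent. SHIELD [8] obtains privacy from an approximate homomorphic argmax, which still multiplies ciphertexts.

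**Additive randomised encodings.** Halevi, Ishai, Kushilevitz and Rabin [9] asked which functions can be computed securely from a sum. Bitansky, Erabelli, Garg and Ishai [10] proved that all can, statistically, so that summation matches the curator when $t=0$. Our lock (Section 4.3) adapts the idea of [9] of encoding a capped sum in the rank of a random matrix.

**Lower bounds for shuffling.** Balcer, Cheu, Joseph and Mao [11] related robust shuffling to pan-privacy. Cheu and Ullman [12] deduced an $\Omega(\sqrt K)$ bound for selection and exponential bounds for parities; see also Nissim and Yan [13]. These results assume that privacy survives the removal of most users. Our Proposition 4 is a version of the hybrid argument of [12], stated with maximal correlation and applied within one coalition. We combine several such blocks to reach every $\tau<1$ and to obtain the sharp bounds.

**Secure Multi-Party Computation (SMPC).** That a coalition can re-evaluate a non-interactive protocol is well known [14, 15]. Beimel et al. [15] show that correlated randomness limits the leakage to these re-evaluations. Our lower bounds cover their model too.

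**Differential privacy (DP).** Our accounting charges only the outputs that differ from a default value, as do the sparse vector technique [3] and target charging [16]. Finding a maximum through growing random samples is a classical idea from parallel algorithms [17].

## 3 Preliminaries

### 3.1 Differential privacy

A database has one row $x_i$ per teacher, and adjacent databases differ in one row. Throughout, $0<\epsilon\le1$, $0<\delta\le1/10$, and logarithms are natural. The distance between two laws is their total variation distance.

**Definition 1.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(x)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(x')\in E]+\delta$ for all adjacent $x,x'$ and all events $E$.

Changing each output law by at most $\eta$ increases $\delta$ by at most $(1+e)\eta$.

A discrete Laplace variable of parameter $\gamma$ has $\mathbb P[Z=z]\propto e^{-\gamma|z|}$ on $\mathbb Z$. A unit shift changes each probability by a factor of at most $e^\gamma$, and $\mathbb P[|Z|>R]\le e^{-\gamma R}$ for integers $R\ge0$.

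If $Y$ is a sum of independent bits, Markov's inequality applied to $e^Y$ gives
$$\mathbb P[Y\ge2\mathbb EY+u]\le e^{-u}.\tag{1}$$

The *maximal correlation* of a pair $(X,S)$ is the least $\varrho$ such that $\operatorname{Var}\mathbb E[f(S)\mid X]\le\varrho^2\operatorname{Var}f(S)$ for all $f$. It is symmetric in $X$ and $S$. For two bits it is the absolute value of their correlation coefficient.

**Proposition 1** ([18]). *If the pairs $(X_k,S_k)$ are independent, the maximal correlation of $((X_k)_k,(S_k)_k)$ is the largest of their maximal correlations.*

### 3.2 Linear aggregation

**Definition 2.** A *linear protocol* draws public coins $\omega_0$ and private coins $\omega_1,\dots,\omega_n$, independently of the data. Teacher $i$ sends an element $\mathrm{msg}_i(x_i,\omega_i,\omega_0)$ of an abelian group. The output is a function of $\omega_0$ and $\sum_i\mathrm{msg}_i$. The protocol is *plain* if $\omega_0,\dots,\omega_n$ are independent. Otherwise it uses *masks*.

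It is *$(\epsilon,\delta,t)$-private* if, for every set $C$ of at most $t$ teachers, the view
$$\Big(\omega_0,\ (\omega_i)_{i\in C},\ \sum_{i\notin C}\mathrm{msg}_i\Big)$$
is an $(\epsilon,\delta)$-DP function of the rows outside $C$.

Any public linear operator, including concatenation, can be absorbed into the messages. All our lower bounds allow masks.

**Proposition 2** ([15]). *Let $F$ be a function on a finite product domain, drawn secretly from any distribution. There is a linear protocol with masks that outputs $F(x)$ and in which the view of any coalition $C$ can be simulated exactly from the residual function $x'_C\mapsto F(x'_C,x_{[n]\setminus C})$.*

**Definition 3.** In the *selection problem*, $x_i\in\{0,1\}^K$ with $K\ge2$, and candidate $k$ has $n_k=\sum_ix_{ik}$ votes. A protocol has *error at most $E$* if, on every database, its output $k$ satisfies $n_k\ge\max_jn_j-E$ with probability at least $2/3$.

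A teacher may vote for several candidates. One-hot votes over many queries are treated in Section 6.

## 4 STAIRS: Staged Argmax In a Robust Sum

### 4.1 A staged selection architecture

Fix an integer $1\le r\le K$ and let $L=\lceil K^{1/r}\rceil$. The public coins put the candidates in a uniformly random order. The *pool* $P_j$ consists of the first $\min(K,L^j)$ candidates.

Stage 1 reveals the noisy counts in $P_1$. Stage $j+1$ reveals only those counts in $P_{j+1}$ that exceed a threshold. We set this threshold above the maximum over $P_j$, by a margin equal to what the coalition can add to a count. The coalition can then expose only counts that beat the maximum over $P_j$, and there are about $L$ of these. Each margin costs about $t$ in accuracy.

This procedure is interactive, since each threshold depends on the previous stage. Section 4.3 packs it into a single sum.

### 4.2 Noise generation

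Let $t<n$, $\tau=1-t/n$ and
$$\beta=\frac\delta{15},\quad\Lambda=\log\frac r\beta,\quad\gamma=\frac{\epsilon}{12\Lambda\sqrt{rL}},\quad R=\Big\lceil\frac{\log(K/\beta)}\gamma\Big\rceil,\quad s=\Big\lceil\frac{\log(1/\beta)}\tau\Big\rceil.$$
The public coins assign $s$ *seats* to independent uniformly random teachers.

Each candidate $k$ has $N=n+2sR$ *tokens*, which are on or off. Teacher $i$ owns one token, which is on if $x_{ik}=1$. Each seat owns $2R$ further tokens. Its holder draws a discrete Laplace variable of parameter $\gamma$, clips it to a value $Z\in[-R,R]$, and turns on $R+Z$ of them.

The number $y_k$ of tokens that are on satisfies
$$|y_k-n_k-sR|\le sR.\tag{2}$$
A coalition owns at most $t'=t+2sR$ tokens per candidate.

### 4.3 Technical details on the linear aggregation

**Testing one count.** Let $\mathbb F$ be a finite field and $T\in\{0,\dots,N\}$. Put
$$W_T=\{v\in\mathbb F^{N+1}:v_{T+1}=\dots=v_N=0\}.$$
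For each token of candidate $k$, its owner draws $u$ uniformly in $\mathbb F^{N+1}$. She draws $v$ uniformly in $W_T$ if the token is on, and uniformly in $\mathbb F^{N+1}$ if it is off. She contributes the matrix $uv^\top$.

Let $M_k$ be the sum of these matrices, $A_k$ its upper left $N\times N$ block, and $M_k^H$ the sum over the honest teachers' tokens. We call entry $(N+1,N+1)$ the *corner*.

**Proposition 3.** *Let $\eta=6/|\mathbb F|$.*

1. *Except with probability $\eta$, $\operatorname{rank}A_k=N-(y_k-T)_+$. If $A_k$ is invertible, the other entries of $M_k$ determine its corner.*
2. *For a fixed coalition, the law of $M_k^H$ depends only on the number $h_k$ of honest tokens that are on. For all $h_k\le T-t'$, it is within $\eta$ of one common law.*
3. *If $h_k>T$, it is within $\eta$ of a law under which the corner is uniform and independent of the other entries.*

*Sketch of proof.* The rows of the sum are uniform in the span of the vectors $v$. With few tokens on, this span is in general position with respect to $W_T$, whatever their number. With more than $T$ on, it contains $W_T$ and hence the last basis vector.

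**Locking a payload.** Suppose that the teachers hold additive shares of an element $p\in\mathbb F$. The *lock* for a pool $P$ and threshold $T$ consists of all non-corner entries of fresh matrices $M_k$, $k\in P$, together with
$$p+\sum_{k\in P}\operatorname{corner}(M_k).$$
A longer payload is locked coordinate by coordinate, with independent matrices. A lock is a sum of contributions that the teachers compute locally. It reveals $\max(y_k,T)$ for each $k\in P$, and it can be opened if all these $y_k$ are at most $T$.

**Computing the argmax.** Define boxes from $j=r$ down to $j=1$. The box $\mathsf B(j,T)$ is the lock for $(P_j,T)$ with payload
$$\big(\mathsf B(j+1,T')\big)_{T+t'\le T'\le N}.$$
If $j=r$ or this list is empty, the payload is a single zero. Each teacher sends her contribution to $(\mathsf B(1,T))_{0\le T\le N}$.

The student starts with $T_1=0$. At stage $j$ she holds $\mathsf B(j,T)$ for all $T\ge T_j$, and proceeds as follows.

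1. She reads $\theta_j=\max(T_j,\max_{k\in P_j}y_k)$ from $\mathsf B(j,T_j)$.
2. If $j=1$ or $\theta_j>T_j$, she takes a candidate with $y_k=\theta_j$ as her current choice.
3. If $j=r$ or $\theta_j+t'>N$, she outputs her current choice. Otherwise she opens $\mathsf B(j,\theta_j)$ and continues with $T_{j+1}=\theta_j+t'$.

A lock multiplies the length of its payload by at most $K(N+1)^2$, and each list has at most $N+1$ boxes. Thus a message contains at most $D=(K(N+1)^3)^r$ field elements and uses at most $D$ matrices. We take the smallest field with $|\mathbb F|\ge6D/\beta$. For constant $r$ the protocol runs in polynomial time.

## 5 Differential privacy analysis

**Robustness against colluding teachers.**

**Theorem 1.** *STAIRS is a plain $(\epsilon,\delta,t)$-private linear protocol. With probability at least $1-\delta$, its output is within*
$$(r-1)t+O\!\left(\frac{r^{3/2}K^{1/(2r)}\log^3(K/\delta)}{\tau\epsilon}\right)$$
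*votes of the best candidate.*

*Sketch of proof.* The coalition can open a box only if its threshold is at least the largest honest count in the pool. The boxes inside have thresholds higher by at least $t'$, so they reveal nothing about counts below that maximum. Only $rL\Lambda$ noisy counts are exposed with high probability, and $\gamma$ is calibrated for that number.

**Limits of linear aggregation.** A coalition can simulate its own rows. As a result, a private protocol cannot notice a weak correlation among $t+1$ teachers.

**Proposition 4.** *Consider an $(\epsilon,\delta,t)$-private linear protocol and a set $B$ of at most $t+1$ teachers, the other rows being fixed. Let $(X,S)$ be a pair of finitely valued random variables with maximal correlation at most $\varrho$. Compare two ways of drawing the rows of $B$:*

- *independently from the law of $X$ given $S$;*
- *independently from the marginal law of $X$, and independently of $S$.*

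*The two laws of $(\mathrm{output},S)$ are within $|B|(\epsilon\varrho+2\delta)$.*

**Theorem 2.** *Let $q,m$ be positive integers with $1/\epsilon\le m\le\min(n,q(t+1))$. Let $0<\rho<1/2$ and $\delta\le1/(100m)$. If*
$$K\ge4\,(400\epsilon^2m^2/\rho)^q,$$
*then every $(\epsilon,\delta,t)$-private linear protocol for selection has error at least $(1-2\rho)m-\log(100K)$.*

*Sketch of proof.* Split $m$ teachers into $q$ blocks. The first block votes unanimously for a small random set of candidates, the second for a small random subset of that set, and so on. By Proposition 4 the output is nearly independent of all these sets. Yet the last set is non-empty, and its members receive $m$ votes.

The two bounds meet.

**Theorem 3.** *The optimal error of $(\epsilon,\delta,t)$-private linear protocols for selection, with or without masks, is as follows.*

1. *If $K$ exceeds an absolute constant, $t\le n/2$, $\delta\le1/(100n)$ and $\log^5(K/\delta)\le\epsilon t\le K^{1/3}$, it is*
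$$\Theta\Big(\min\Big\{n,\ \frac{t\log K}{\log(\epsilon t)}\Big\}\Big).$$
2. *Fix $\epsilon$, $b>1$ and $\kappa>2$, with $\kappa$ not an even integer. If $K=\lceil t^\kappa\rceil$, $\delta=t^{-b}$ and $n\ge\kappa t$, it is $(\lfloor\kappa/2\rfloor+o(1))\,t$ as $t\to\infty$.*

For comparison, an encrypted noisy argmax with its noise calibrated to an honest half has error $O(\log K/\epsilon)$ for all $t\le n/2$.

## 6 Consequences for collaborative learning

**Labelling consensual queries.** Now $x_i\in\{0,1\}^Q$ lists the answers of teacher $i$ to $Q$ binary queries. A database is *$a$-consensual* if at least $an$ teachers agree on each query. Let $Q^*$ be the largest $Q$ for which some $(\epsilon,\delta,t)$-private linear protocol, masks allowed, returns each majority label with probability at least $2/3$ on every $a$-consensual database.

**Theorem 4.** *Fix $\epsilon$, $b>1$, $\tau\in(0,1)$ and $a\in(\frac12,1)$, with $(a-\frac12)/(1-\tau)$ not an integer. Let $\delta=n^{-b}$, $t=\lfloor(1-\tau)n\rfloor$ and*
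$$r=\Big\lceil\frac{a-1/2}{1-\tau}\Big\rceil.$$
*There are constants $c_1,c_2>0$ such that, for large $n$,*
$$c_1\,n^{2r}/\log^{4r}n\ \le\ Q^*\ \le\ c_2\,n^{2r}.$$

*Sketch of proof.* For the protocol, each query gets an alarm zone around $n/2$, whose random width is a multiple of $t$. No label is released if any noisy count falls in its zone. If the coalition can probe many queries, it probably meets one whose alarm it cannot turn off. For the converse, we plant $r$ nested sets among the queries labelled 0, and $r$ among those labelled 1, until the votes coincide.

The table gives $Q^*$, up to logarithmic factors, when 95% of the teachers agree. In the first column the noisy table of counts is already optimal.

| Honest ratio $\tau$ | 0.5 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| Number of labels | $n^2$ | $n^4$ | $n^6$ | $n^{10}$ |

**Learning from independent examples.** The obstruction persists for i.i.d. data. Suppose that teacher $i$ holds $(u_i,\langle\sigma,u_i\rangle)$, with $u_i$ uniform in $\mathbb F_2^d$. The student must recover any $\sigma\in\mathbb F_2^d$ with probability at least $2/3$. A curator needs $O(d/\epsilon)$ examples [19].

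**Theorem 5.** *Fix $\epsilon$ and $\tau\in(0,1)$, and let $t=\lfloor(1-\tau)n\rfloor$ and $\delta=1/(100n^2)$. For large $d$, every $(\epsilon,\delta,t)$-private linear protocol for this task needs $n\ge2^{(1-\tau)d/5}$. A plain one exists for $n=\lceil2^{3(1-\tau)d}\rceil$.*

## 7 Conclusion and open questions for further works

One sum can carry several adaptive stages of a private algorithm, and each additional stage costs as many votes as the coalition controls. For selection and consensual labelling, no linear protocol does better.

These results are asymptotic, and we do not claim that STAIRS is faster in practice than a homomorphic argmax. Its messages grow exponentially with $r$, and the labelling protocol uses masks and exponentially long messages. Can both be made plain and of polynomial size for all $r$? We also leave open the case $\delta=0$, and that of coalitions chosen after the public coins.

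# Appendices

## A DP analysis of STAIRS

### A.1 Releasing few non-default values

**Lemma 1.** *Let $\mathbb P,\mathbb P'$ be two laws of a sequence $O_0,\dots,O_K$ of discrete variables. Suppose that $O_0$ has the same law under both. Suppose that, given any history, the two conditional laws of $O_k$ are pointwise within a factor $e^\gamma$.*

*Attach a default value to each history. Let $J\ge\Lambda_0:=\log(1/\beta)\ge1$, and suppose that more than $J$ of $O_1,\dots,O_K$ differ from their default with $\mathbb P$-probability at most $\beta'$. If $\gamma\le\epsilon/(12\sqrt{J\Lambda_0})$, then every event $E$ satisfies*
$$\mathbb P[E]\le e^\epsilon\,\mathbb P'[E]+\beta'+2\beta.$$

*Proof.* Let $\ell_k\in[-\gamma,\gamma]$ be the conditional log-likelihood ratio of $O_k$. Let $I_k$ indicate a non-default value, and let $p_k$ be its conditional probability. Expectations are under $\mathbb P$, given the history.

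We first show that $\mathbb E\ell_k^2\le4\gamma^2p_k$. This is clear if $p_k\ge1/4$. Otherwise, as $\gamma\le1/12$, the two probabilities of the default are at least $0.72$ and differ by at most $1.05\gamma p_k$. Hence $|\ell_k|\le2\gamma p_k$ on the default, and $\mathbb E\ell_k^2\le4\gamma^2p_k^2+\gamma^2p_k\le4\gamma^2p_k$.

Now use $e^z\le1+z+z^2$ for $|z|\le1$. Since $\mathbb Ee^{-\ell_k}=1$, it gives $\mathbb E\ell_k\le\mathbb E\ell_k^2$. For $\nu=2\Lambda_0/\epsilon$ we have $\nu\ge1$ and $\nu\gamma\le1$, so it also gives
$$\mathbb Ee^{\nu\ell_k}\le\exp(8\nu^2\gamma^2p_k).$$
Moreover $\mathbb Ee^{-I_k}\le e^{-p_k/2}$. Apply Markov's inequality to the two resulting supermartingales. Except with probability $2\beta$,
$$\sum p_k\le2\sum I_k+2\Lambda_0,\qquad\sum\ell_k\le8\nu\gamma^2\sum p_k+\Lambda_0/\nu.$$
If also $\sum I_k\le J$, then $\sum p_k\le4J$ and $\sum\ell_k\le\frac{64}{144}\epsilon+\frac12\epsilon<\epsilon$. ∎

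### A.2 Proof of Proposition 3

We use the following fact. In a vector space over $\mathbb F$, $j$ uniform vectors are independent modulo a fixed subspace of codimension at least $j$, except with probability $\sum_{i\ge1}|\mathbb F|^{-i}\le2/|\mathbb F|$.

*Part 1.* Write $A_k=UW$, where the columns of $U$ are the vectors $u$ and the rows of $W$ are the vectors $v$, all truncated to $N$ coordinates. Apply the fact three times. Except with probability $\eta$:

- $U$ is invertible;
- the rows coming from tokens that are on have rank $\min(y_k,T)$;
- each of the other $N-y_k$ rows increases the rank.

This gives the rank formula. Since $M_k$ always has rank at most $N$, the Schur complement of an invertible $A_k$ is zero, which determines the corner.

*Part 2.* Let $N_H\ge N-t'$ be the number of honest tokens and $\mathcal R$ the span of their vectors $v$. Given these vectors, the rows of $M_k^H$ are independent and uniform in $\mathcal R$. The law of $\mathcal R$ depends only on $h_k$.

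Suppose $h_k\le T-t'$. Then at least $N-T=\operatorname{codim}W_T$ honest tokens are off. Except with probability $\eta$, the vectors of the tokens that are on are independent, the others are independent modulo these, and the others span the quotient by $W_T$. In that case
$$\dim\mathcal R=N_H,\qquad\mathcal R+W_T=\mathbb F^{N+1}.\tag{3}$$
Condition (3) fixes $\dim(\mathcal R\cap W_T)$. Choosing adapted bases shows that the automorphisms preserving $W_T$ act transitively on the subspaces satisfying (3). The law of $\mathcal R$ is invariant under these automorphisms. Given (3), it is therefore uniform on those subspaces, whatever $h_k$ is.

*Part 3.* If $h_k\ge T+1=\dim W_T$, then $\mathcal R\supseteq W_T\ni e_{N+1}$ except with probability $2/|\mathbb F|$. In that case, adding a uniform multiple of $e_{N+1}$ to the last row preserves the law of the matrix. ∎

### A.3 Proof of Theorem 1

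*Accuracy.* Except with probability $D\eta\le\beta$, the rank formula of Proposition 3 holds for all matrices. The student can then perform every step, because $\theta_j\ge\max_{P_j}y_k$.

Her choice $k$ after stage $j$ satisfies $y_k\ge\theta_j-(j-1)t'$. Indeed, either she updates it and $y_k=\theta_j$, or she keeps it and $\theta_j=\theta_{j-1}+t'$.

If she stops at $j=r$, then $\theta_r\ge\max y$. If she stops earlier, then $\max y\le N<\theta_j+t'$. In both cases $y_k\ge\max y-(r-1)t'$. By (2), the error is at most
$$(r-1)t'+2sR=(r-1)t+2rsR.$$
Substituting the parameters, with $L\le2K^{1/r}$, gives the stated bound.

*Simulation of the view.* Fix a coalition and the public coins. Put $\mu_j=\max_{k\in P_j}h_k$, with $P_0=\emptyset$ and $\mu_0=-\infty$, and define
$$O_k=\max(h_k,\mu_{j-1})\qquad\text{for }k\in P_j\setminus P_{j-1}.$$
Given the counts $h_k$, all the matrices are independent. Replace each by its ideal law from parts 2 and 3 of Proposition 3, whenever one of these applies. This changes the view by at most $\beta$.

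After the replacement, the honest part of $\mathsf B(j,T)$ can be sampled from the values $\max(h_k,T-t')$, $k\in P_j$, and from the honest part of its payload. If $T<\mu_j$, the payload is not needed, since a uniform corner masks each of its coordinates.

So a box $\mathsf B(j+1,T')$ must be sampled only if its parent has $T\ge\mu_j$, and then $T'-t'\ge\mu_j$. The values it requires are functions of $\max(h_k,\mu_j)$, $k\in P_{j+1}$, which are determined by $O$. The boxes of stage 1 require only $h_k=O_k$ for $k\in P_1$. Thus the public coins and $O$ suffice to simulate the view.

*Privacy of $O$.* Some seat is honest, except with probability $(1-\tau)^s\le\beta$. Condition on the seats and on the noises of all honest seats but one. Remove the clipping for that seat, which changes the law by at most $Ke^{-\gamma R}\le\beta$. The simulator may behave arbitrarily on counts that are out of range.

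Each $h_k$ is now an independent discrete Laplace variable, shifted by an amount that changes by at most 1 between adjacent databases. Let $O_0$ be the public order, and reveal the $O_k$ in that order, with default $\mu_{j-1}$ at stage $j$. The history determines this default, and the conditional laws are within a factor $e^\gamma$.

Stage 1 has at most $L$ non-default values. For $j>1$, condition on the counts and on $P_j$. Then $P_{j-1}$ is a uniform subset of $P_j$ of relative size at least $1/L$. Stage $j$ has $u$ or more non-default values only if $P_{j-1}$ misses the $u$ largest counts, which has probability at most $e^{-u/L}$. Hence there are at most $J=rL\Lambda$ non-default values in total, except with probability $re^{-\Lambda}=\beta$.

By Lemma 1, the sequence is $(\epsilon,3\beta)$-DP. The three approximations above total $3\beta$. The real view is therefore $(\epsilon,\delta)$-DP, because $3\beta+3(1+e)\beta\le\delta$. ∎

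## B Lower bounds for selection

### B.1 Proof of Proposition 4

Switch the rows of $B$ from the marginal law to the conditional law, one at a time. Let $i$ be the teacher being switched and $C$ the set of those already switched, so that $|C|\le t$. Condition on the remaining rows of $B$, which are independent of $S$.

Let $V$ be the view of $C$ when row $i$ is $X$. Let $V'$ be its view when row $i$ is a copy of $X$ independent of $(X,S)$. These views do not involve the rows of $C$. From a view and $S$, one can draw those rows, compute their messages and obtain the output. It therefore suffices to bound
$$\Delta=\mathbb E\varphi(V,S)-\mathbb E\varphi(V',S)$$
for every function $\varphi$ with values in $[0,1]$.

Set $\psi(v,x)=\mathbb E[\varphi(v,S)\mid X=x]-\mathbb E\varphi(v,S)$. The variables $V$ and $S$ are independent given $X$, and $V$ has the same law as $V'$. Hence $\Delta=\mathbb E\psi(V,X)$.

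For each $v$, the variable $\psi(v,X)$ has mean zero and variance at most $\varrho^2/4$. Its positive and negative parts therefore satisfy
$$u:=\mathbb E\psi^+(V',X)=\mathbb E\psi^-(V',X)\le\varrho/4.$$
Apply differential privacy to the $[0,1]$-valued functions $\psi^\pm(\cdot,x)$, and average over the two values of row $i$. This gives
$$\mathbb E\psi^+(V,X)\le e^\epsilon u+\delta,\qquad\mathbb E\psi^-(V,X)\ge e^{-\epsilon}u-\delta.$$
So $\Delta\le(e^\epsilon-e^{-\epsilon})\varrho/4+2\delta\le\epsilon\varrho+2\delta$. Summing over $B$ finishes the proof. ∎

### B.2 Nested planting

Let $B_1,\dots,B_q$ be disjoint blocks of at most $t+1$ teachers, with $m$ teachers in total. Let $S_0$ be a set of columns and $0<w\le\rho<1$. Fix all entries outside $(\bigcup B_j)\times S_0$. Form $S_j$ by keeping each element of $S_{j-1}$ independently with probability $w$.

In the *null* experiment, the remaining entries are independent Bernoulli$(\rho)$ bits, independent of the sets. In the *planted* experiment they are independent given the sets, and for $i\in B_j$,
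$$\mathbb P[x_{ik}=1]=\begin{cases}1&k\in S_j,\\ (\rho-w)/(1-w)&k\in S_{j-1}\setminus S_j,\\ \rho&k\in S_0\setminus S_{j-1}.\end{cases}$$

**Lemma 2.** *For an $(\epsilon,\delta,t)$-private linear protocol, the laws of $(\mathrm{output},S_1,\dots,S_q)$ in the two experiments are within $m(\epsilon\sqrt{w/\rho}+2\delta)$.*

*Proof.* Switch the blocks from null to planted in the order $B_1,\dots,B_q$. When switching $B_j$, condition on $S_1,\dots,S_{j-1}$ and on all other rows. Given those sets, the other rows are independent of $S_j$, since earlier blocks use only earlier sets and later blocks are still null.

For a planted row of $B_j$, the pairs $(x_{ik},\mathbf 1[k\in S_j])$ are independent across $k$, and each $x_{ik}$ with $k\in S_0$ has mean $\rho$. So the marginal law of the row is the null law. For $k\in S_{j-1}$ the squared correlation of the pair is
$$\frac{w(1-\rho)}{\rho(1-w)}\le\frac w\rho,$$
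and for other $k$ the indicator is constant. Propositions 1 and 4 bound the change in the law of $(\mathrm{output},S_j)$ by $|B_j|(\epsilon\sqrt{w/\rho}+2\delta)$. The later sets are obtained from $S_j$ with fresh coins. Sum over $j$. ∎

### B.3 Proof of Theorem 2

Split $m$ teachers into $q$ blocks of size at most $t+1$, and set all other rows to zero. Take $S_0=[K]$ and $w=\rho/(20\epsilon m)^2<0.01$. The distance in Lemma 2 is at most $0.07$.

In the null experiment the output lies in $S_1$ with probability $w$. In the planted experiment, therefore:

- the output lies outside $S_1$, except with probability $0.08$;
- $S_q$ is non-empty, except with probability $e^{-Kw^q}\le e^{-4}<0.02$;
- by (1), every column outside $S_1$ has fewer than $2\rho m+\log(100K)$ votes, except with probability $0.01$.

Columns of $S_q$ have $m$ votes. So with probability at least $0.89$ the output is more than $(1-2\rho)m-\log(100K)$ votes below the best. By averaging, the same holds for some fixed database. ∎

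### B.4 Proof of Theorem 3

*Part 1.* Error $n$ is trivially achievable. Apply Theorem 1 with $r=\lceil5\log K/\log(\epsilon t)\rceil$, which is at most $\log K$ for large $K$. Then
$$r^{1/2}K^{1/(2r)}\log^3(K/\delta)\le(\epsilon t)^{0.1+0.1+0.6}\le\epsilon t,$$
so the error is $O(rt)$.

For the converse, take $q=\lfloor\log K/(3\log(\epsilon t))\rfloor\ge1$, $m=\min(n,qt)$ and $\rho=1/4$. For large $K$ we have $6400q^2\le\epsilon t$, hence
$$4(1600\epsilon^2m^2)^q\le(\epsilon t)^{3q}\le K.$$
Theorem 2 gives error at least $m/2-\log(100K)$. This is $\Omega(m)$, since $m\ge t\ge\log^5K$.

*Part 2.* Let $q=\lfloor\kappa/2\rfloor$, so that $2q<\kappa<2q+2$. Theorem 1 with $r=q+1$ gives error $qt+o(t)$. Theorem 2 with $m=qt$ and $\rho=1/\log t$ applies for large $t$ and gives error at least $qt-o(t)$. ∎

## C Proofs for collaborative learning

### C.1 Proof of Theorem 4: the protocol

Let $\beta=\delta/15$, $\Lambda_0=\log(1/\beta)$, $L=\lfloor cn^2/\log^4n\rfloor$ and $Q=L^r$. Put
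$$\gamma=\frac{\epsilon}{12\Lambda_0\sqrt{6L}},\qquad R=\Big\lceil\frac{\log(Q/\beta)}\gamma\Big\rceil=O(\sqrt c\,n).$$
Since $(r-1)(1-\tau)<a-\frac12$, a small constant $c$ ensures, for large $n$, that
$$R\le t/2,\qquad(r-1)t+R<(a-\tfrac12)n.\tag{4}$$

For each query draw, independently, a discrete Laplace noise $Z_k$ of parameter $\gamma$ clipped to $[-R,R]$, and a level $\lambda_k\in\{0,\dots,r-1\}$ with $\mathbb P[\lambda_k=j]\propto L^{-j}$. Define $F(x)=\bot$ if $|n_k+Z_k-n/2|\le\lambda_kt$ for some $k$. Otherwise $F(x)$ is the vector of labels $\mathbf 1[n_k+Z_k>n/2]$.

Implement $F$ by Proposition 2. By (4), all labels are correct on every $a$-consensual database.

*What the coalition learns.* Fix a coalition and remove the clipping, which changes the law by at most $\beta$. Let $h_k$ be the honest votes plus $Z_k$, and put $g_k=h_k+t/2-n/2$. Whatever the coalition votes, $n_k+Z_k-n/2$ stays in $[g_k-t/2,g_k+t/2]$. Call query $k$:

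- *blocking* if $|g_k|\le(\lambda_k-\frac12)t$, in which case the residual function is constantly $\bot$;
- *settled* if $|g_k|>(\lambda_k+\frac12)t$, in which case it never causes $\bot$ and the sign of $g_k$ gives its label.

Let $O_0$ list the levels. For $k=1,\dots,Q$, let $O_k$ be a symbol for the sign of $g_k$ if $k$ is settled, and the number $h_k$ otherwise. After the first blocking query, let all further $O_k$ equal $\bot$. This sequence determines the residual function, and its conditional laws on adjacent databases are within a factor $e^\gamma$.

*Counting non-default values.* The default is the sign of $g_k-Z_k$, or $\bot$ after a blocking query. Except with probability $\beta$, all $|Z_k|\le t/2$. Then every settled query takes its default value, and it remains to count the unsettled ones.

The expected number of queries of level $r-1$ is at most $L$. By (1), there are at most $2L+\Lambda_0$ of them, except with probability $\beta$.

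For $j\le r-2$, the condition on $g_k$ for being unsettled at level $j$ is exactly the condition for blocking at level $j+1$. Level 0 never blocks. Therefore
$$\mathbb P[k\text{ unsettled},\ \lambda_k\le r-2]=L\,\mathbb P[k\text{ blocking}].$$
So a query that has at least one of these two properties is blocking with conditional probability at least $1/(L+1)$, independently across queries. Except with probability $\beta$, at most $(L+1)\Lambda_0$ such queries occur before the first blocking one, or in total if none blocks.

Including the first blocking query, there are at most $J=6L\Lambda_0$ non-default values, except with probability $3\beta$. Lemma 1 gives $(\epsilon,5\beta)$-DP. Restoring the clipping gives $(\epsilon,\delta)$-DP, since $5\beta+(1+e)\beta\le\delta$. ∎

### C.2 Proof of Theorem 4: the converse

Choose constants $\alpha$ and $\rho>0$ with
$$a-\tfrac12<(1-2\rho)\alpha<\alpha<\min\{\tfrac12,\ r(1-\tau)\}.$$
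Let $m=\lfloor\alpha n\rfloor$, $w=\rho/(20\epsilon m)^2$ and $Q=\lceil4w^{-r}\rceil=O(n^{2r})$. We show that no protocol labels $Q$ queries. This also excludes larger numbers, by padding with unanimous queries.

Split the teachers into halves $U$ and $U'$. In each half choose $m$ teachers, forming $r$ blocks of size at most $t+1$. Draw independent uniform labels $z_1,\dots,z_Q$, and define a null database as follows.

- If $z_k=0$, all of $U'$ votes 0. Each chosen teacher of $U$ votes 1 with probability $\rho$, and the rest of $U$ votes 1.
- If $z_k=1$, all of $U$ votes 1. Each chosen teacher of $U'$ votes 0 with probability $\rho$, and the rest of $U'$ votes 0.

By (1), with probability at least $0.99$ every query has at most
$$\lceil n/2\rceil-(1-2\rho)m+\log(100Q)\le(1-a)n$$
votes against $z_k$, for large $n$. The database is then $a$-consensual, with majority labels $z$.

Apply Lemma 2 to the blocks of $U$ and the columns with $z_k=0$. Then apply it, with 0 and 1 exchanged, to the blocks of $U'$ and the columns with $z_k=1$. Each time, condition on $z$ and on the entries and sets of the other columns. The joint law of the output, $z$ and all the sets changes by at most $0.1+4m\delta=0.1+o(1)$.

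Let $S^*$ be the union of the two innermost sets. It is non-empty with probability at least $1-e^{-4}>0.98$. Consider the event that $S^*\ne\emptyset$ and that the output label of a uniform $k\in S^*$ equals $z_k$.

In the null experiment the sets are independent of the execution, given $z$. So this event has probability at least $\frac23\cdot0.97>0.64$.

In the planted experiment, every column of $S^*$ equals 1 on $U$ and 0 on $U'$, whatever its label. Columns are independent, and each belongs to $S^*$ with probability $w^r$ for either label. Given $S^*$ and the database, the labels on $S^*$ are therefore uniform, and the event has probability at most $1/2$.

This contradicts the distance $0.1+o(1)$. ∎

### C.3 Proof of Theorem 5

*Lower bound.* Split the teachers into $q=\lceil1/(1-\tau)\rceil$ blocks of size at most $t+1$, and let $k=\lfloor(d-2)/q\rfloor$. Draw $\sigma$ uniformly. For block $j$, draw an independent uniform matrix $G_j\in\mathbb F_2^{d\times k}$. In the planted experiment, each teacher of that block uses $u_i=G_jv_i$, with $v_i$ uniform in $\mathbb F_2^k\setminus\{0\}$.

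The vectors $G_jv$, $v\ne0$, are uniform and pairwise independent. Averaging a function over them therefore divides its variance by $2^k-1$. Given $\sigma$, a planted example thus has the correct marginal law, and its maximal correlation with $G_j$ is $\varrho=(2^k-1)^{-1/2}$.

Apply Proposition 4 to each block, conditionally on $\sigma$ and on the other blocks. Planting changes the success probability by at most $n\epsilon\varrho+0.02$.

In the planted experiment, the data depend on $\sigma$ only through the $qk\le d-2$ bits $G_j^\top\sigma$. The success probability there is at most $1/4$. Hence $n\epsilon\varrho\ge\frac23-\frac14-0.02>0.39$. Since $q\le2/(1-\tau)$, this gives $n\ge2^{(1-\tau)d/5}$ for large $d$.

*Upper bound.* Each teacher votes for all parities consistent with her example, so $K=2^d$. The true parity receives $n$ votes. By Hoeffding's inequality, all others receive at most $0.6n$, except with probability $2^de^{-0.02n}=o(1)$.

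Run STAIRS with $r=\lfloor1/(5(1-\tau))\rfloor+1$. Then $(r-1)t\le0.2n$ and $K^{1/(2r)}\le2^{2.5(1-\tau)d}\le n^{5/6}$. By Theorem 1 the error is at most $0.2n+o(n)<0.4n$, so the output is $\sigma$ with probability $1-o(1)$. ∎
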